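# A SHARP COMPUTATIONAL THRESHOLD FOR POSITIVE SEMI-DEFINITE ESTIMATION IN MULTI-SOURCE NON-PARANORMAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convex methods for learning differential networks require a positive semi-definite estimate of each latent correlation matrix. This paper determines what that requirement costs when the data come from many small sources, each with its own unknown marginal transformations. We consider $d$ variables, $N$ sources of fixed size, correlation matrices within a small distance $\theta$ of the identity, and sparse spectral norm loss. An error of $o(\theta)$ is attainable if either positive semi-definiteness or polynomial running time is given up. When both are required, we find the exact minimax constant, assuming the planted clique hypothesis. For sources of size two, the best risk is asymptotically $\theta\{1-(2/\pi)(1+2\sqrt{N/d})\}_+$. The requirement is therefore free to first order below the sharp threshold $d/N=16/(\pi-2)^2$, and costly above it. The upper bound comes from an estimator that moves weight toward the top of the sample spectrum.

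*Key words and phrases:* Computational lower bounds, differential network analysis, non-paranormal models, planted clique, positive semi-definite correction.

## 1. Introduction

Graphical models describe how the variables of a system depend on one another, and a differential network records how this dependence changes between two conditions. A prominent estimator minimizes the lasso-penalized D-trace loss (Yuan et al., 2017), a quadratic function built from two covariance estimates. Nikahd and Motahari (2025) compute its exact solution path and extend it to heterogeneous non-paranormal data. They average Kendall's tau across sources and remove its attenuation with a sine transformation. The result can be indefinite, so they restore convexity with the positive semi-definite (PSD) projection of Zhao et al. (2014).

This projection preserves entrywise accuracy. On a set of $s$ variables, with $m$ observations, it therefore guarantees a spectral error of order $s\sqrt{\log d/m}$. For one source, the unprojected matrix has the smaller error $\sqrt{s\log d/m}$ (Mitra and Zhang, 2014; Barber and Kolar, 2018). Zhao (2026) recently obtained the smaller rate for the normal-score matrix, which is already PSD. With many small sources, however, normal scores have an attenuation bias that does not vanish. This raises the question studied here: *how much of the attenuation caused by heterogeneity can an efficient procedure undo while still returning a valid correlation matrix?*

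Related work shows that sparse spectral norms are hard to certify or approximate (Wang et al., 2016; Tang et al., 2026). That does not answer the question, since an estimator need not evaluate its own error. Planted clique reductions for sparse principal components (Berthet and Rigollet, 2013; Brennan et al., 2018) determine rates but not constants. The closest work in method is that of Nagda and Raghavendra (2025). They use hardness amplification to find the best advantage of an efficient test for planted clique, including its constant. We adapt their idea to constrained estimation.

### 1.1 Our contribution

Let $b$ be the source size and let $y$ be the limit of $d/\{N(b-1)\}$. Pooled normal scores retain a fraction $\gamma_b<1$ of a weak correlation, with $\gamma_2=2/\pi$. We show that the largest fraction an efficient PSD estimator can retain is

$$\alpha^*=\gamma_b\left(1+\frac{2}{\sqrt y}\right).$$

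On the algorithmic side, we give a spectral estimator that retains any prescribed fraction below $\alpha^*$. When $\alpha^*>1$, it removes the attenuation completely, to first order.

On the side of lower bounds, we prove that no polynomial-time estimator does better, whether or not it is based on ranks. The only complexity assumption is the standard planted clique hypothesis, which itself involves no sharp constant. We know of no earlier exact minimax constant derived from it.

Section 2 states the model, the algorithm and the two main theorems. Section 3 derives the threshold and applies it to the D-trace loss, and Section 4 concludes. Full proofs of the theorems follow in the Supplementary Material.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the entrywise maximum norm, and $\langle B,B'\rangle=\operatorname{tr}(B^\intercal B')$. The $j$th column of $B$ is $B^j$. For symmetric $B$, the sparse spectral norm is

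$$\|B\|_{(s)}=\max\{|u^\intercal Bu|:\ \|u\|=1,\ \|u\|_0\le s\}.$$

A correlation matrix is a PSD matrix with unit diagonal, and $\operatorname{cor}(B)$ has entries $B_{jl}/\sqrt{B_{jj}B_{ll}}$. The Marchenko–Pastur law with ratio $y$ is $\pi_y$. It has mean one, and its support ends at $(1+\sqrt y)^2$. Constants $c,C$ do not depend on $N$, and limits are taken as $N\to\infty$.

## 2. Material and Methods

### 2.1 Heterogeneous non-paranormal data

Fix $b\ge2$, and put $m=Nb$ and $n=N(b-1)$. The latent matrix $Z\in\mathbb R^{m\times d}$ has independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma$ is a correlation matrix. Its rows are divided into $N$ sources of size $b$. We call the values $Z_r^j\in\mathbb R^b$ of variable $j$ in source $r$ a *block*. Each block is observed through its own unknown increasing bijection of $\mathbb R$, applied entrywise.

Let $\xi\sim\mathcal N(0,I_b)$, and define the normal scores $a(\xi)=\mathbb E[\xi\mid\text{ranks of }\xi]$. Their norm is deterministic, and we set

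$$\gamma=\gamma_b=\|a(\xi)\|^2/(b-1).$$

The matrix $A$ with blocks $a(Z_r^j)$ is observable. It gives the correlation matrix $\widehat C=A^\intercal A/(\gamma n)$.

### 2.2 Problem setting

The risk of an estimator $M$ is

$$\mathcal R(M)=\sup\ \mathbb E\|M-\Sigma\|_{(s)},$$

where the supremum is over all marginal transformations and all correlation matrices with $\|\Sigma-I\|\le\theta$. We call $M$ *proper* if it always returns a correlation matrix, and *efficient* if it runs in randomized polynomial time. As is customary in reductions to Gaussian problems, real arithmetic and sampling from continuous laws are treated as exact.

Throughout, $d,s,\theta$ are efficiently computable functions of $N$. They satisfy $d/n\to y\in(0,\infty]$, $d\le m^{O(1)}$ and, for some fixed $\eta\in(0,1/2]$,

$$\sqrt{s\log d/m}=o(\theta),\qquad \theta\le m^{-\eta}\min\{1,s/\sqrt m\}.\tag{2.1}$$

Thus $\theta$ lies between the two error rates of Section 1. An example is $s\sim m^{1/2}$ and $\theta=m^{-1/8}$.

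**Proposition 1.** *We have $\mathcal R(\widehat C)\le(1-\gamma+o(1))\theta$. Risk $o(\theta)$ is attained by the efficient estimator $I+(\widehat C-I)/\gamma$. It is also attained by a proper estimator with unrestricted running time.*

The proof is in Section S1.

### 2.3 Proposed algorithm

Suppose that $y<\infty$. Let $\mathcal F$ consist of the finite sums $f(t)=c_0+\sum_ic_i/(t+z_i)$ with all $z_i>0$ and $\inf_{t\ge0}f(t)>0$.

> **Algorithm 1** Spectral tilting of pooled normal scores
>
> **Require:** the $N$ datasets and a function $f\in\mathcal F$.
>
> 1. Compute normal scores within each source and form $\widehat C$.
> 2. Compute $f(\widehat C)=c_0I+\sum_ic_i(\widehat C+z_iI)^{-1}$.
>
> **Ensure:** the correlation matrix $M_f=\operatorname{cor}\{f(\widehat C)\}$.

**Theorem 1.** *For $f\in\mathcal F$, define*

$$\alpha_f=\frac{\gamma}{y}\left(\frac{\int tf(t)\,d\pi_y(t)}{\int f(t)\,d\pi_y(t)}-1\right).$$

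*Uniformly over $\|\Sigma-I\|\le\theta$,*

$$\mathbb E\|M_f-I-\alpha_f(\Sigma-I)\|_{(s)}=o(\theta).$$

*Hence $\mathcal R(M_f)\le(|1-\alpha_f|+o(1))\theta$. As $f$ varies, $\alpha_f$ takes every value in $[0,\alpha^*)$.*

The proof is in Section S2.

**Remark 1.** Nonlinear shrinkage also transforms sample eigenvalues (Ledoit and Péché, 2011), and has been applied to normal scores by Karamikabir and Arashi (2026). Algorithm 1 moves in the opposite direction. Emphasizing the largest eigenvalues amplifies weak signals, while the added noise remains negligible in sparse directions.

### 2.4 Computational lower bound

**Planted clique hypothesis.** Fix $\epsilon\in(0,1/2)$. Consider the random graph $G(\nu,1/2)$, with or without a clique planted on $\lceil\nu^{1/2-\epsilon}\rceil$ uniformly chosen vertices. For every efficient test, the difference between its two acceptance probabilities tends to zero as $\nu\to\infty$.

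**Theorem 2.** *Under the planted clique hypothesis, every efficient proper estimator satisfies*

$$\liminf\mathcal R(M)/\theta\ge1-\alpha^*.$$

The proof occupies Sections S3–S6 and has three main steps. First, at $\Sigma=I$, positive semi-definiteness limits the linear response of any estimator to a random sparse spike to $\alpha^*$. Second, it makes the response of each fixed higher order negligible. Both facts are unconditional. Third, we show that an efficient estimator whose response comes from the remaining orders can be turned into a test for planted cliques.

## 3. Results

### 3.1 The exact risk and the threshold

Combining Theorems 1 and 2, and using Proposition 1 when $y=\infty$, answers our question.

**Corollary 1.** *Under the planted clique hypothesis,*

$$\inf_{M\ \text{efficient and proper}}\ \limsup\frac{\mathcal R(M)}{\theta}=\left\{1-\gamma_b\left(1+\frac2{\sqrt y}\right)\right\}_+ .$$

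*In particular, an efficient proper estimator has risk $o(\theta)$ if $y<y_b=4\gamma_b^2/(1-\gamma_b)^2$, and none does if $y>y_b$.*

| $b$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\gamma_b$ | $2/\pi$ | $9/(4\pi)$ | 0.765 | 0.799 |
| $y_b$ | 12.28 | 25.47 | 42.49 | 63.02 |

When $d/m\to\infty$, the uncorrected matrix $\widehat C$ is optimal among efficient proper estimators. For $b=2$, this is the pooled Kendall matrix *without* the sine transformation.

**Remark 2.** The threshold is unchanged if PSD estimators $P$ with arbitrary diagonal are allowed. Return $\operatorname{cor}(P)$ when all $P_{jj}\in[1/2,2]$, and $I$ otherwise. Since $|P_{jj}-1|\le\|P-\Sigma\|_{(s)}$, this increases the loss by at most a constant factor.

### 3.2 Application to the D-trace loss

Consider two independent groups with the same design, whose matrices $\Sigma,\Sigma'$ are within $\theta$ of $I$. Given estimates $M,M'$, the D-trace loss has Hessian $\Gamma=\frac12(M\otimes M'+M'\otimes M)$ and linear coefficient $V=M-M'$, up to sign. Let $\Gamma^*,V^*$ be their population values. We call the loss *faithful* if, uniformly,

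$$\mathbb E\|\Gamma-\Gamma^*\|_{(s)}+\mathbb E\|V-V^*\|_{(s)}=o(\theta).$$

**Corollary 2.** *If $y<y_b$, efficient proper estimators give a faithful convex loss. If $y>y_b$ and the planted clique hypothesis holds, no efficient pair of proper estimators gives a faithful loss, even if both use the data of both groups.*

*Proof.* For $y<y_b$, apply Algorithm 1 with $\alpha_f=1$ to each group. Then use independence and the inequality $\|B\otimes B'\|_{(s)}\le\|B\|_{(s)}\|B'\|_{(s)}$.

Conversely, the first diagonal block of $\Gamma$ is $(M+M')/2$. Faithfulness therefore implies $\mathbb E\|M-\Sigma\|_{(s)}=o(\theta)$. Simulating the second group with $\Sigma'=I$ contradicts Theorem 2. ∎

## 4. Conclusions

We determined the first-order price of requiring a valid correlation matrix from many small non-paranormal sources. The price is computational, and it appears at an explicit ratio of dimension to sample size. Below that ratio, spectral tilting removes it.

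The exact constant is proved for fixed source size and the local regime (2.1). The lower bound concerns the PSD inputs of the D-trace loss. It does not exclude accurate recovery of a differential network by methods that accept indefinite inputs.

## Supplementary Material

### S1. Concentration and proof of Proposition 1

For a function $\phi$ of the block ranks, let $\delta_{rj}\phi$ be the largest absolute change caused by altering block $(r,j)$ of the current configuration. The next lemma uses the Gaussian splitting device of Barber and Kolar (2018).

**Lemma 1.** *Suppose that $\|\Sigma-I\|\le1/2$ and that $\sum_{r,j}(\delta_{rj}\phi)^2\le v$ at every configuration. Then $\mathbb P(|\phi-\mathbb E\phi|>t)\le4e^{-ct^2/v}$.*

*Proof.* Write $\sqrt2Z=\Xi+Z_0$, where $Z_0=\Xi'(2\Sigma-I)^{1/2}$ and $\Xi,\Xi'$ are independent standard Gaussian matrices. Given $Z_0$, the blocks are independent.

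For independent inputs, our assumption bounds each one-sided tail by $e^{-t^2/(2v)}$ (Boucheron et al., 2013, Theorem 6.7). It also bounds the variance by $v$, by the Efron–Stein inequality.

The gradient of $\bar\phi(Z_0)=\mathbb E[\phi\mid Z_0]$ is $\mathbb E[\Xi(\phi-\bar\phi)\mid Z_0]$. By Bessel's inequality, its Frobenius norm is at most $\sqrt v$. Thus $\bar\phi$ is $\sqrt{2v}$-Lipschitz in $\Xi'$, and Gaussian concentration completes the proof. ∎

Let the columns of $O\in\mathbb R^{b\times(b-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Put $W_r=O^\intercal A_r/\sqrt\gamma$, where $A_r$ contains the rows of source $r$. Stack these matrices into $W\in\mathbb R^{n\times d}$. Then $\widehat C=W^\intercal W/n$, and $W$ has bounded, centered entries. Write $\bar C=\mathbb E\widehat C$. Exchangeability within a source gives

$$\mathbb E\,W_r^j(W_r^l)^\intercal=\bar C_{jl}I_{b-1}.\tag{S1}$$

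The Hermite expansion of $a$ gives $\bar C_{jl}=\sum_{q\ge1}w_q\Sigma_{jl}^q$, with $w_q\ge0$ and $\sum_qw_q=1$. Since $\mathbb E\,a(\xi)\xi^\intercal=\mathbb E\,a(\xi)a(\xi)^\intercal=\gamma OO^\intercal$, we have $w_1=\gamma$. The $q$th entrywise power of $\Sigma-I$ has norm at most $\theta^q$. Consequently,

$$\|\bar C-I-\gamma(\Sigma-I)\|\le\theta^2.\tag{S2}$$

Lemma 1 has two immediate consequences.

(a) For a unit vector $u$, the entries of $W_ru$ are sub-Gaussian with a bounded constant.

(b) For symmetric $B$ with $\|B\|\le C$, the entries of $W_rBW_r^\intercal$ have variance $O(d)$.

For (b), let $w,w'$ be rows of $W_r$. Altering block $j$ changes $w^\intercal Bw'$ by at most $C\{|(Bw)_j|+|(Bw')_j|+1\}$, and the squares of these bounds sum to $O(d)$.

There is a net of at most $(9d)^s$ unit vectors on which $2\max_u|u^\intercal Bu|\ge\|B\|_{(s)}$ for all symmetric $B$. By (a), Bernstein's inequality and a union bound over this net,

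$$\mathbb E\|\widehat C-\bar C\|_{(s)}\le C\sqrt{s\log d/m}=o(\theta).$$

With (S2), this proves the first two claims of Proposition 1. For the third, take a correlation matrix nearest to $I+(\widehat C-I)/\gamma$ in $\|\cdot\|_{(s)}$. This at most doubles the error. ∎

### S2. Proof of Theorem 1

Fix $z>0$ and let $G=(\widehat C+zI)^{-1}$. All estimates below are uniform in $\Sigma$.

*Fluctuations.* The matrix $G$ is the upper left block of $H^{-1}$, where

$$H=\begin{pmatrix}zI_d&W^\intercal/\sqrt n\\ W/\sqrt n&-I_n\end{pmatrix}.$$

Negating the second block row gives a matrix with symmetric part $\operatorname{diag}(zI,I)$. Hence $\|H^{-1}\|\le1/\min(z,1)$ for every $W$.

For a unit vector $u$, let $h=H^{-1}(u^\intercal,0)^\intercal$. Write $h_j$ for its coordinate at variable $j$, and $h_{(r)}$ for its coordinates at source $r$. Altering block $(r,j)$ adds to $H$ a symmetric matrix $E$, supported on that block and its transpose, with entries $O(n^{-1/2})$. The identity

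$$(H+E)^{-1}-H^{-1}=-H^{-1}EH^{-1}+H^{-1}E(H+E)^{-1}EH^{-1}$$

gives

$$\delta_{rj}(u^\intercal Gu)\le Cn^{-1/2}|h_j|\,\|h_{(r)}\|+Cn^{-1}(h_j^2+\|h_{(r)}\|^2).$$

The squares sum to at most $C/n+C(N+d)/n^2=O(1/n)$. Lemma 1 and the net yield

$$\mathbb E\|G-\mathbb EG\|_{(s)}\le C\sqrt{s\log d/n}=o(\theta).\tag{S3}$$

*The mean.* We use the standard leave-one-out argument, removing a whole source. Let $G_1$ be the resolvent with $W_1$ removed. Put

$$B=W_1G_1W_1^\intercal/n,\qquad \delta=\operatorname{tr}(\bar C\,\mathbb EG_1)/n.$$

By (S1), $\mathbb E[B\mid G_1]=n^{-1}\operatorname{tr}(\bar CG_1)I$. Changing one source changes $G_1$ by a matrix of bounded rank and norm, so this normalized trace has variance $O(1/n)$. Together with (b), this gives $\mathbb E\|B-\delta I\|^2=O(1/n)$.

Woodbury's identity and (a) give $\|\mathbb EG-\mathbb EG_1\|=O(1/n)$. The same identity gives

$$I-z\,\mathbb EG=\mathbb E[G\widehat C]=\frac Nn\,\mathbb E\big[G_1W_1^\intercal(I+B)^{-1}W_1\big].$$

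Replace $(I+B)^{-1}$ by $\lambda I$, where $\lambda=1/(1+\delta)$. Tested against unit vectors $u,w$, the error is at most

$$C\,\mathbb E\big[\|W_1G_1u\|\,\|B-\delta I\|\,\|W_1w\|\big]=O(n^{-1/2}),$$

by Hölder's inequality and (a). Thus $\mathbb EG\,(zI+\lambda\bar C)=I+O(n^{-1/2})$ in spectral norm. With $\mu_N=1/(z+\lambda)$, (S2) now gives

$$\mathbb EG=\mu_NI-\gamma\lambda\mu_N^2(\Sigma-I)+O(\theta^2+n^{-1/2}).\tag{S4}$$

It follows that $\delta=y\mu_N+o(1)$. Hence $\mu_N$ converges to the unique positive solution of $1/\mu=z+1/(1+y\mu)$. This is the Marchenko–Pastur equation, whose solution is $\mu=\int(t+z)^{-1}d\pi_y$. The equation also shows that

$$-\lambda\mu_N^2\to-\frac{\mu^2}{1+y\mu}=\frac{1-z\mu-\mu}{y}=\frac1y\int\frac{t-1}{t+z}\,d\pi_y.$$

*Conclusion.* Take linear combinations of (S3) and (S4), noting that $\int(t-1)\,d\pi_y=0$. We obtain deterministic numbers $\mu_{N,f}\to\int f\,d\pi_y$ for which $P=f(\widehat C)/\mu_{N,f}$ satisfies

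$$\mathbb E\|P-I-\alpha_f(\Sigma-I)\|_{(s)}=o(\theta).$$

In particular, $\mathbb E\max_j|P_{jj}-1|=o(\theta)$. The spectrum of $P$ lies in a fixed compact subset of $(0,\infty)$, so $\|\operatorname{cor}(P)-P\|\le C\max_j|P_{jj}-1|$. This proves the expansion for $M_f$.

Finally, partial fractions and the Stone–Weierstrass theorem show that $1$ and the functions $1/(t+z)$ span a dense subspace of $C[0,\infty]$. Approximating a narrow bump at $(1+\sqrt y)^2$, plus a small positive constant, makes $\alpha_f$ arbitrarily close to $\gamma\{(1+\sqrt y)^2-1\}/y=\alpha^*$. Since $\mathcal F$ is convex and $f=1$ gives $\alpha_f=0$, all intermediate values occur. ∎

### S3. Hiding the margins

We first construct transformations that reveal almost nothing beyond the ranks. The use of Ramsey's theorem to enforce order invariance is classical (Moran et al., 1985).

**Lemma 2.** *For every $\zeta\in(0,1)$ there is a random increasing bijection $\varphi$, drawn from a finite family of efficiently computable maps, such that*

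$$\mathbb E\big\|\mathbb E[\xi\mid\varphi(\xi)]-a(\xi)\big\|^2\le\zeta^2 .$$

*Proof.* Fix a large integer $J$, and write $[J]=\{1,\dots,J\}$. We claim that some random strictly increasing map $\sigma:[J]\to[J']$ satisfies

$$\sum_{S\subset[J],\,|S|=b}d_{\rm TV}\{\sigma(S),\sigma([b])\}\le1/J,\tag{S5}$$

where the distance is between the laws of the two random sets.

The sum is the maximum of $\mathbb E\sum_S\{\psi_S(\sigma(S))-\psi_S(\sigma([b]))\}$ over $[0,1]$-valued functions $\psi_S$. By the minimax theorem, it suffices to find one $\sigma$ for each fixed family $(\psi_S)$. Color the $b$-subsets of $[J']$ by the values of all $\psi_S$, rounded down to multiples of $J^{-b-1}$. The number of colors does not depend on $J'$. For large $J'$, Ramsey's theorem gives a monochromatic set of size $J$. Its increasing enumeration is the required map, which proves (S5).

Write $J\Phi(\xi_i)=K_i-1+V_i$, with $K_i\in[J]$ and $V_i\in(0,1]$. Define $\varphi(\xi_i)=\sigma(K_i)+V_i$ when $V_i\in[1/J,1-1/J]$, and extend $\varphi$ linearly to an increasing bijection.

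Let $\xi'$ have the same bins $K$ as $\xi$, but independent fractional parts. Set $e=\xi-a(\xi)$ and $e'=\xi'-a(\xi')$. As $J\to\infty$, we have $\mathbb E\|e-e'\|^2\to0$. Also, with probability tending to one, the bins are distinct and $\varphi(\xi)=\sigma(K)+V$. Uniformly over vector-valued $\psi$ with $\|\psi\|\le1$, therefore,

$$\mathbb E\langle e,\psi(\varphi(\xi))\rangle=\mathbb E\langle e',\mathbb E_\sigma\psi(\sigma(K)+V)\rangle+o(1).$$

When the bins are distinct, (S5) places the inner expectation within $2/J$ of a function of $V$ and the ranks of $\xi'$. Given these variables, $e'$ has mean zero. Thus $\mathbb E[e\mid\varphi(\xi)]\to0$ in $L^1$, and hence in $L^2$ because fourth moments are bounded. Since $\varphi(\xi)$ determines $a(\xi)$, the lemma follows. ∎

Let $\mathbb E_0$ denote expectation when $Y\in\mathbb R^{m\times d}$ is standard Gaussian. Form $X$ by applying independent copies of $\varphi$ to the blocks of $Y$.

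**Lemma 3.** *Every proper estimator $M=M(X)$ satisfies*

$$\frac1{d(d-1)}\,\mathbb E_0\sum_{j\ne l}M_{jl}\langle Y^j,Y^l\rangle\le\alpha^*+C\zeta+o(1),$$

*where $C$ does not depend on $\zeta$.*

*Proof.* Put $\widetilde Y=\mathbb E_0[Y\mid X]=A+T$. The columns of $Y$ are independent given $X$, so we may replace $Y$ by $\widetilde Y$ in the sum. Jensen's inequality gives $\mathbb E_0\|\widetilde Y\|_F^2\ge\|A\|_F^2=\gamma nd$. Since $M\succeq0$ has unit diagonal, the expected sum is

$$\mathbb E_0\langle M,\widetilde Y^\intercal\widetilde Y\rangle-\mathbb E_0\|\widetilde Y\|_F^2\le d\,\big(\mathbb E_0\|\widetilde Y\|^2-\gamma n\big).\tag{S6}$$

To bound $A$, we use the norm universality theorem of Brailovskaya and van Handel (2024). Suppose that $A$ is a sum of independent centered matrices of norm at most $R$, with dimensions summing to $p$. If $A_G$ is centered Gaussian with the same covariance, then

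$$\big|\mathbb E\|A\|-\mathbb E\|A_G\|\big|\le C\{v_*(\log p)^{1/2}+R^{1/3}v^{2/3}(\log p)^{2/3}+R\log p\}.$$

Here $v^2=\max(\|\mathbb EAA^\intercal\|,\|\mathbb EA^\intercal A\|)$, and $v_*^2$ is the supremum of $\mathbb E(u^\intercal Aw)^2$ over unit vectors.

With the blocks as summands, $R$ and $v_*$ are bounded and $v=O(\sqrt d)$. Moreover, $\mathbb E\|A_G\|\le\sqrt\gamma(\sqrt d+\sqrt n)$. The Efron–Stein inequality, applied using the top singular vectors, gives $\operatorname{Var}\|A\|=O(1)$. Therefore

$$\mathbb E_0\|A\|^2\le\gamma(\sqrt d+\sqrt n)^2+o(d).$$

To bound $T$, split its rows by position within a source. Each of the $b$ resulting matrices has independent, identically distributed, centered entries. These have variance at most $\zeta^2$, and are sub-Gaussian by Jensen's inequality.

For a matrix with independent, identically distributed centered entries, the expected squared norm is at most a universal constant times the expected largest squared row or column norm (Seginer, 2000). Bernstein's inequality then gives $\mathbb E_0\|T\|^2\le C\zeta^2d+o(d)$. Substituting both bounds in (S6) proves the lemma. ∎

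### S4. From planted cliques to Gaussian spikes

We may take $\eta$ rational. Set $\epsilon=\eta/10$, $L=\lceil m^\epsilon\rceil$ and $\omega_0=m^{-1/2-3\epsilon}$. Call a pair $(k,\omega)$ *admissible* if

$$\omega_0/2\le\omega\le2\omega_0,\qquad(1-2/\log m)\theta\le k\omega\le\theta.$$

By (2.1), admissibility implies $k\to\infty$ and $k=o(s)$.

Let $\mathbb P_x$ be the law of a matrix with independent $\mathcal N(0,I+\omega xx^\intercal)$ rows. Let $\mathbb P_{k,\omega}$ be its average over the vectors $x\in\{0,\pm1\}^d$ with exactly $k$ nonzero entries. The following reduction combines the Gaussianization of Ma and Wu (2015) with the random rotations of Brennan et al. (2018).

**Lemma 4.** *Assume the planted clique hypothesis. Suppose that an efficient test accepts a standard Gaussian $Lm\times d$ matrix with probability tending to one. Then it also does so under $\mathbb P_{k,\omega}$, for some sequence of admissible pairs.*

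*Proof.* Take a graph on $\nu=2\lceil m^{1+2\epsilon}\rceil$ vertices, with possible clique size $\kappa=\lceil\nu^{1/2-\epsilon}\rceil$. Put

$$k_0=(1-1/\log m)\theta/\omega_0,\qquad p=\lceil k_0\nu/\kappa\rceil,\qquad\tau^2=\omega_0\nu/\kappa.$$

Then $p=o(m)$ and $\tau^2=O(m^{-\epsilon/2})$. Extract the adjacency matrix between the first $\nu/2$ vertices and $p$ other vertices. Append $d-p$ columns of fair bits.

Let $g_0$ be the standard normal density. Let $g_1$ be the density of $\mathcal N(\tau,1)$ conditioned on $[-\log m,\log m]$. For large $m$, we have $g_1\le2g_0$. Using rejection sampling, replace each one by a draw from $g_1$ and each zero by a draw from $2g_0-g_1$. Fair bits become standard normal variables. Clique entries become $\mathcal N(\tau,1)$ variables, with joint total variation error $o(1)$.

Now multiply on the left by the first $Lm$ rows of a Haar orthogonal matrix, and apply a uniform signed permutation to the columns. Without a clique, the result is standard Gaussian.

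With a clique, let $k_1$ and $k$ count its vertices among the rows and columns. The first $i$ coordinates of a uniform point on the sphere of radius $\sqrt{n_0}$ in $\mathbb R^{n_0}$ are within total variation $O(i/n_0)$ of $\mathcal N(0,I_i)$ when $i\le n_0/2$ (Diaconis and Freedman, 1987). Since $Lm=o(\nu)$, the output given $k_1,k$ is within $o(1)$ of $\mathbb P_{k,\omega}$, where

$$\omega=2\tau^2k_1/\nu=2\omega_0k_1/\kappa.$$

The counts are hypergeometric with polynomially large means. With probability tending to one, they equal $\kappa/2$ and $k_0$ up to relative error $o(1/\log m)$, so $(k,\omega)$ is admissible. The hypothesis forces acceptance with probability tending to one under this mixture. The same must hold for some admissible component. ∎

### S5. Responses of higher order

For a polynomial in the entries of $Y\in\mathbb R^{m\times d}$, let $:\!\cdot\!:$ denote Wick ordering. This linear operation replaces each power $Y_{ij}^h$ in a monomial by the monic Hermite polynomial of degree $h$ in $Y_{ij}$.

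Under $\mathbb P_x$, the matrix $Y$ is standard Gaussian plus $\sqrt\omega\,gx^\intercal$, with independent $g\sim\mathcal N(0,I_m)$. Expand this shift in Hermite polynomials and average over $g$. For every polynomial $P$, this gives

$$\mathbb E_xP=\sum_{q\ge0}\mathbb E_0[P\,\mathcal L_q^x],\qquad\mathcal L_q^x=\frac{\omega^q}{2^qq!}:\!\|Yx\|^{2q}\!:\,.\tag{S7}$$

Let $\Lambda_q$ have zero diagonal, and let its $(j,l)$ entry be the average of $x_jx_l\mathcal L_q^x$ over $x$. These are pseudo-calibration matrices in the sense of Barak et al. (2019). Direct calculation gives

$$\Lambda_0=0,\qquad(\Lambda_1)_{jl}=\omega\,\frac{k(k-1)}{d(d-1)}\langle Y^j,Y^l\rangle\quad(j\ne l).\tag{S8}$$

**Lemma 5.** *For fixed $q\ge2$ and admissible $(k,\omega)$, we have $\mathbb E_0\|\Lambda_q\|=o(k^2\omega/d)$.*

*Proof.* We use the graph-matrix method of Ahn et al. (2016). A monomial of $\|Yx\|^{2q}$ defines a bipartite multigraph on row and column indices. It has $2q$ edges, and every row vertex has even degree.

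The monomial contributes to $(\Lambda_q)_{jl}$ only if $j$ and $l$ are exactly its vertices of odd degree. In that case, a path joins $j$ to $l$. There are $r\le q$ row vertices and $t$ column vertices, with $2\le t\le q+1$. The average over $x$ equals $\prod_{i=0}^{t-1}(k-i)/(d-i)\le(k/d)^t$.

Group the monomials by the isomorphism type $\mathcal H$ of this graph, with $j,l$ marked. Then $\Lambda_q$ is a combination of boundedly many matrices $B_{\mathcal H}$, with coefficients at most $C\omega^q(k/d)^t$. The $(j,l)$ entry of $B_{\mathcal H}$ sums the Hermite products over all injective labelings of $\mathcal H$ that give the marked vertices labels $j,l$.

Color every index independently by a uniformly chosen vertex of $\mathcal H$ on the same side. Let $B$ retain the labelings in which each vertex receives an index of its own color. Averaging $B$ over colorings gives $r^{-r}t^{-t}B_{\mathcal H}$. It therefore suffices to bound $B$ for a fixed coloring.

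For a fixed integer $h$, expand $\mathbb E_0\operatorname{tr}(BB^\intercal)^h$ over $2h$ labeled copies of $\mathcal H$, joined cyclically at their marked vertices. Each term is bounded by a constant. It vanishes unless every entry of $Y$ that occurs does so in at least two copies. By the coloring, these occurrences correspond to the same pair of vertices of $\mathcal H$. Hence each vertex receives at most $h$ distinct labels.

Suppose that the path between the marked vertices has $e$ edges. Its copies form a connected graph with at most $eh$ distinct edges, and thus at most $eh+1$ labels. This is $h-1$ fewer than the bound $(e+1)h$. Since $d\ge cm$,

$$\mathbb E_0\operatorname{tr}(BB^\intercal)^h\le C(m^rd^t)^h\,m^{-(h-1)}.$$

Taking $2h$th roots and summing over types yields

$$\mathbb E_0\|\Lambda_q\|\le C\,\frac{k^2\omega}{d}\left\{\omega\sqrt m\,\max(1,k/\sqrt d)\right\}^{q-1}m^{1/(2h)}.$$

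The quantity in braces is $O(m^{-3\epsilon})$, by admissibility and (2.1). Choosing $h>1/\epsilon$ completes the proof. ∎

### S6. Proof of Theorem 2

Let $M$ be efficient and proper. Pass to a subsequence on which $\mathcal R(M)/\theta$ tends to its lower limit $\varrho$, which we may assume finite. Fix $\zeta\in(0,1)$.

*Symmetrization.* Given $Y\in\mathbb R^{m\times d}$, apply a uniform signed permutation to its columns, and then the random transformations of Lemma 2 to its blocks. Run $M$, and undo the signed permutation in the output. Let $F(Y)$ be the conditional mean of the result given $Y$. It is a correlation matrix, and $F$ is equivariant under signed column permutations.

For an admissible pair and a spike $x$, define

$$\ell_x(B)=\frac1{k(k-1)\omega}\sum_{j\ne l}x_jx_lB_{jl}.$$

The matrix $\Sigma_x=\operatorname{cor}(I+\omega xx^\intercal)$ satisfies $\|\Sigma_x-I\|\le\theta$ and $\ell_x(\Sigma_x)=1/(1+\omega)$. The unequal variances under $\mathbb P_x$ are absorbed by the marginal transformations. For any $B$ with unit diagonal,

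$$|\ell_x(B)-\ell_x(\Sigma_x)|\le\frac{\|B-\Sigma_x\|_{(s)}}{(k-1)\omega}.$$

Since $(k-1)\omega\sim\theta$, Jensen's inequality gives

$$\mathbb E_x|1-\ell_x(F)|\le\varrho+o(1).\tag{S9}$$

*The low-degree response.* Let $P$ be the entrywise Hermite projection of $F$ onto degrees at most $2D$. Here $D$ is a constant with $L^D\ge d^2m^3$. The polynomial $P$ is also equivariant, so $\mathbb E_x\ell_x(P)$ does not depend on $x$. Averaging (S7) over $x$ gives

$$\mathbb E_x\ell_x(P)=\frac1{k(k-1)\omega}\sum_{q=1}^D\mathbb E_0\langle F,\Lambda_q\rangle\le\alpha^*+C\zeta+o(1).\tag{S10}$$

The term $q=1$ is bounded by (S8) and Lemma 3, whose left side is unaffected by symmetrization. The other terms vanish by Lemma 5, because $|\langle F,\Lambda_q\rangle|\le d\|\Lambda_q\|$.

*The test.* Split an $Lm\times d$ input into $m\times d$ matrices $Y_1,\dots,Y_L$. For $u$ uniform on $\{\pm L^{-1/2}\}^L$, put

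$$Y_u=\sum_{i=1}^Lu_iY_i,\qquad\bar F=\mathbb E_uF(Y_u),\qquad\bar P=\mathbb E_uP(Y_u).$$

Under $\mathbb P_x$, each $Y_u$ has the same law as $Y_1$. Thus (S9) and (S10) also hold for $\bar F$ and $\bar P$.

Under the standard Gaussian law, $Y_u$ and $Y_{u'}$ have correlation $\langle u,u'\rangle$. Write $F_{jl}^{(i)}$ for the Hermite component of degree $i$, and let $u'$ be an independent copy of $u$. Since $|F_{jl}|\le1$,

$$\mathbb E_0(\bar F_{jl}-\bar P_{jl})^2=\sum_{i>2D}\mathbb E\langle u,u'\rangle^i\;\mathbb E_0(F_{jl}^{(i)})^2\le\mathbb E\langle u,u'\rangle^{2D}\le CL^{-D}.$$

It follows that $\mathbb P_0(\|\bar F-\bar P\|_\infty>1/m)\le C/m$.

Both matrices can be computed to entrywise accuracy $1/m$ in polynomial time, with probability tending to one. For $\bar F$, average independent runs of the procedure defining $F(Y_u)$.

For $\bar P$, observe that it is the Hermite projection of $\bar F$ onto degrees at most $2D$. It has polynomially many coefficients in the orthonormal Hermite basis. Each is the mean of an efficiently sampled variable of variance at most one, and so can be estimated to any inverse-polynomial accuracy. Under all the laws considered, the input entries are at most $m$ in absolute value with probability tending to one. On that event, the basis polynomials are polynomially bounded.

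Let the test accept when the computed value of $\|\bar F-\bar P\|_\infty$ is at most $3/m$. It accepts standard Gaussian input with probability tending to one. Lemma 4 therefore supplies admissible pairs for which

$$\mathbb P_{k,\omega}\big(\|\bar F-\bar P\|_\infty\le5/m\big)\to1.\tag{S11}$$

By equivariance, the probability is the same under each $\mathbb P_x$.

*Comparison of means.* Fix $x$, and set $U=1-\ell_x(\bar P)$ and $U'=1-\ell_x(\bar F)$. Since $m\omega\to\infty$, (S11) gives $U-U'\to0$ in probability. By (S9), $U$ is bounded in probability.

Now $U$ is a polynomial of degree at most $2D$ in Gaussian variables. Hypercontractivity gives $\mathbb EU^4\le9^{2D}(\mathbb EU^2)^2$. By the Paley–Zygmund inequality,

$$\mathbb P(U^2\ge\mathbb EU^2/2)\ge9^{-2D}/4.$$

Hence $\mathbb EU^2$ is bounded, and $U$ is uniformly integrable. Together with (S9) and (S10), this yields

$$1-\alpha^*-C\zeta-o(1)\le\mathbb E_xU\le\mathbb E_x|U'|+o(1)\le\varrho+o(1).$$

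Letting $\zeta\downarrow0$ proves that $\varrho\ge1-\alpha^*$. ∎

## References

Ahn, K., D. Medarametla, and A. Potechin (2016). Graph matrices: norm bounds and applications. arXiv:1604.03423.

Barak, B., S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin (2019). A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing 48*.

Barber, R. F. and M. Kolar (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *The Annals of Statistics 46*.

Berthet, Q. and P. Rigollet (2013). Computational lower bounds for sparse PCA. arXiv:1304.0828.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Brailovskaya, T. and R. van Handel (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis 34*.

Brennan, M., G. Bresler, and W. Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Conference on Learning Theory*.

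Diaconis, P. and D. Freedman (1987). A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 23*.

Karamikabir, H. and M. Arashi (2026). Marginal-free nonlinear shrinkage of normal-scores correlation matrices in high-dimensional nonparanormal models. arXiv:2607.19825.

Ledoit, O. and S. Péché (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields 151*.

Ma, Z. and Y. Wu (2015). Computational barriers in minimax submatrix detection. *The Annals of Statistics 43*.

Mitra, R. and C.-H. Zhang (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195.

Moran, S., M. Snir, and U. Manber (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM 32*.

Nagda, A. and P. Raghavendra (2025). On optimal distinguishers for planted clique. arXiv:2505.01990.

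Nikahd, M. and S. A. Motahari (2025). Efficient learning of sparse differential networks in multi-source non-paranormal models. *Statistica Sinica*, preprint SS-2025-0275.

Seginer, Y. (2000). The expected norm of random matrices. *Combinatorics, Probability and Computing 9*.

Tang, R., Y. Han, and A. R. Zhang (2026). From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966.

Wang, T., Q. Berthet, and Y. Plan (2016). Average-case hardness of RIP certification. *Advances in Neural Information Processing Systems 29*.

Yuan, H., R. Xi, C. Chen, and M. Deng (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika 104*.

Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

Zhao, T., K. Roeder, and H. Liu (2014). Positive semidefinite rank-based correlation matrix estimation with application to semiparametric graph estimation. *Journal of Computational and Graphical Statistics 23*.
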